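\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bx}[1]{\|#1\|_{\square}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Entrywise Estimation of General Exchangeable Tensors:\\ A Computational Threshold at $n^{d-d/(2^d-2)}$ Observations}
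\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of an order-$d$ tensor with sides $n$ from noisy values at a sparse random set of positions. Existing guarantees assume low rank, or one latent variable per coordinate. We treat the full Aldous--Hoover model, which also has a latent variable for each pair of coordinates, each triple, and so on. Here the tensor may be far from low rank, and no two coordinates need be similar. For every $d\ge3$ we give a polynomial time algorithm that is consistent from $\omega(n^{d-d/(2^d-2)}\log^2n)$ observations, which is $n^{5/2}$ up to logarithms when $d=3$. Its maximum entrywise error vanishes for every Lipschitz latent function, and a perturbation of size $\eps$ in the means adds only $\mathrm{poly}(\eps)$ to the bound. Consistency in mean square holds for every measurable latent function. A lower bound for low-degree estimators matches the exponent for all $d$, although $\omega(n^{d-1})$ observations suffice in mean square with unlimited computation. For $d=3$ the lower bound reaches degree of order $n$ as soon as the sample size falls below a small constant times $n^{5/2}$. The threshold is the density at which a graph whose vertices are the \emph{entries} of the tensor has mean degree one.
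\end{abstract}

\section{Introduction}

In tensor estimation one sees noisy values at a small random set of positions in a multiway array, and wants the mean value at every position. The usual models attach a latent variable to each coordinate. If the modes are customers, restaurants and days, an expected rating is then a function of three individual types. Such a model cannot express that a customer has a history with a restaurant which neither type predicts.

For matrices this loses nothing, since a variable attached to a pair affects one entry and counts as noise. In a tensor the same variable affects a whole fiber, so it can be learned and belongs to the signal. The Aldous--Hoover theorem \cite{Aldous,Hoover,Kallenberg} shows that there are no further possibilities. An exchangeable array of order $d$ is a mixture of models in which the mean of an entry depends on $2^d-2$ latent variables, one for each nonempty proper subset of its coordinates.

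Shah and Yu \cite{ShahYu} considered order three, with one latent variable per coordinate and a Lipschitz latent function of finite rank. They showed that collaborative filtering estimates every entry consistently from $n^{3/2+\kappa}$ observations, for any $\kappa>0$, and that it tolerates bounded perturbations. They also observed that $n^{3/2}$, the conjectured computational threshold, is the connectivity threshold of the graph their algorithm explores. We find the counterpart of these results for the full model, in every order. Their proof relies on the spectrum of an unfolding and on each coordinate having many near neighbors. Neither is available in the full model.

\subsection{Related Literature}

For tensors of bounded rank, efficient algorithms succeed with about $n^{d/2}$ observations \cite{BarakMoitra,MontanariSun,XYZ,StephanZhu}. Barak and Moitra \cite{BarakMoitra} tie this barrier to the refutation of random XOR formulas. Entrywise bounds are given in \cite{CLPC,ShahYu}, the latter building on the matrix algorithm of \cite{BCLS}.

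The full model also arises as the limit object for dense hypergraphs, where it is called a hypergraphon \cite{ElekSzegedy,Zhao}. Statistical work has concentrated on \emph{simple} hypergraphons, which use only the variables of single coordinates \cite{Kallenberg99,Bala,LeeWang}. Balasubramanian \cite{Bala} describes the general model, and restricts to simple ones in order to make estimation feasible. We know of no earlier polynomial time guarantee for the general model from a polynomially small fraction of the entries, in either error measure, and of no computational lower bound specific to it.

Several parts of our algorithm have precedents. Approximation by repeatedly fitting a residual underlies weak regularity and dense model theorems \cite{FriezeKannan,TTV}, and the replacement of sparse factors by dense ones is the densification idea of \cite{CFZ}. Power iteration with a fresh sample in each step is used in \cite{FPV}, and spectral methods indexed by tuples appear in \cite{WEM}. Comparing two rows through their inner products with other rows is taken from neighborhood smoothing \cite{ZLZ}.

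Our lower bound is in the low-degree framework for estimation \cite{SchrammWein}. Its combinatorial input is a version of the balanced lower bound theorem, proved for spheres in \cite{GKN} and for normal pseudomanifolds in \cite{KleeNovik}. Oba \cite{Oba} extended its edge inequality to minimal cycles. Newman and Pavelka \cite{NewmanPavelka} combined this theorem with a first moment argument, and conjectured that $n^{d-d/(2^d-2)}$ is the order of the Tur\'an number of $(d-1)$-spheres. Thus the exponent is known in extremal combinatorics, and our lower bound adapts their argument. For $d=3$ the density $n^{-1/2}$ is also the threshold for simple connectivity of a random $2$-complex \cite{BHK}.

\subsection{Contribution}

We address three questions.
\begin{enumerate}
\item How many observations does an efficient algorithm need when nothing is assumed beyond exchangeability?
\item Can every entry be estimated, robustly, when no coordinate has a near neighbor?
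\item Is the computational threshold still the point at which some natural graph percolates?
\end{enumerate}
Put
\[
\alpha_d=\frac{d}{2^d-2},\qquad\text{so that}\quad \alpha_2=1,\quad\alpha_3=\tfrac12,\quad\alpha_4=\tfrac27,\quad\alpha_5=\tfrac16 .
\]
We show that an observation probability $p\gg n^{-\alpha_d}\log^2n$ suffices in polynomial time. This holds entrywise for Lipschitz latent functions (Theorem \ref{thm:max}) and in mean square for measurable ones (Theorem \ref{thm:mse}). No rank, spectral gap or identifiability condition is imposed. When $p\le n^{-\alpha_d-\kappa}$, we exhibit a Lipschitz model in which estimators of degree $n^{\Omega(\kappa)}$ are asymptotically no better than guessing zero (Theorem \ref{thm:lower}). The graph behind the threshold joins two entries when all the other corners of the box that they span are observed.

The upper bound has two main parts. The first approximates an \emph{arbitrary} bounded tensor in the Gowers box norm at this density (Lemma \ref{lem:dense}). The second passes from average error to the error at a prescribed entry, using similarities that are specific to one fiber (Lemma \ref{lem:entry}).

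\section{Preliminaries}

For tensors on $[n]^k$ we normalize by the number of entries: $\ip GH=\avg_uG(u)H(u)$, $\|G\|_2^2=\ip GG$ and $\|G\|_1=\avg_u|G(u)|$. The largest absolute entry is $\|G\|_{\max}$. For $S\subseteq[k]$, the index $(v_S,u_{-S})$ agrees with $v$ on $S$ and with $u$ elsewhere. The \emph{box norm} is given by
\[
\bx Y^{2^k}=\avg_{u,v\in[n]^k}\ \prod_{S\subseteq[k]}Y(v_S,u_{-S}).
\]
A \emph{cylinder product} is an entrywise product $\Pi=\Pi_1\cdots\Pi_k$, where $\|\Pi_i\|_{\max}\le1$ and $\Pi_i(u)$ does not depend on $u_i$. It is standard \cite[Appendix B]{GreenTao} that $\bx\cdot$ is a seminorm, and that every cylinder product satisfies
\begin{equation}\label{eq:gcs}
|\ip Y\Pi|\le\bx Y .
\end{equation}
For $k=1$, cylinder products are constants and $\bx Y=|\avg Y|$. From the definition,
\begin{equation}\label{eq:l1}
\bx Y^{2^k}\le\|Y\|_1\,\|Y\|_{\max}^{2^k-1}.
\end{equation}
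If $Y$ has independent centered entries in $[-2,2]$, then only pairs $u,v$ that agree in some coordinate contribute to $\E\bx Y^{2^k}$. Hence
\begin{equation}\label{eq:noise}
\E\bx Y\le2(k/n)^{2^{-k}}.
\end{equation}
The role of low rank approximation error is played by
\[
\delta_r(F)=\inf\Big\{\big\|F-\textstyle\sum_jc_j\Pi_j\big\|_2:\ \Pi_j\text{ cylinder products},\ \sum_j|c_j|\le r\Big\}.
\]
Throughout, $d\ge3$ is fixed and $n\ge8$. Constants may change from line to line.

\section{Problem Statement and Model}

For each nonempty proper subset $U\subset[d]$ and each $a\in[n]^U$, draw $\theta_{U,a}$ independently and uniformly from $[0,1]$. The latent vector of an entry $u\in[n]^d$ is $\vartheta(u)=(\theta_{U,u_U})_U$. The tensor to be estimated is
\[
F(u)=f(\vartheta(u)),\qquad f:[0,1]^{2^d-2}\to[-1,1]\ \text{ measurable and unknown.}
\]
Given the latent variables, the data $M(u)\in[-1,1]$ are independent. The conditional law of $M(u)$ may depend in any way on $u$ and $\vartheta(u)$, subject to
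\[
\big|\E[M(u)\mid\theta]-F(u)\big|\le\eps .
\]
Thus $\eps=0$ is the case of unbiased noise, while $\eps>0$ allows for misspecification or an arbitrary deterministic perturbation. Each position belongs to the observed set $\Omega$ with probability $p$, independently of everything else. Our algorithms receive $p$, $\eps$ and the zero-filled tensor $M\Ind_\Omega$. We measure error by $\|\hat F-F\|_{\max}$ and by $\MSE(\hat F)=\E\|\hat F-F\|_2^2$. Lipschitz constants refer to the sup norm and are taken to be at least one.

\subsection{The product model}\label{sec:product}

A \emph{line} is a set of entries obtained by fixing $d-1$ coordinates. Each line $e$ carries a latent variable $\theta_e$. In the \emph{product model},
\[
F(u)=\prod_{\text{lines }e\ni u}(2\theta_e-1),\qquad M(u)\in\{-1,1\},\qquad \E[M(u)\mid\theta]=F(u).
\]
The latent function is $2d$-Lipschitz, and $\E F(u)^2=3^{-d}$.

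\subsection{Comparison of Assumptions with Literature}

The model of \cite{ShahYu} corresponds to an $f$ that uses only the singleton variables and has finite, or approximately finite, rank. To see what changes, take the product model with $d=3$. For $a\ne a'$, the $n^2$ variables $F(a,b,c)F(a',b,c)$ are centered and uncorrelated, so
\[
\E\,\ip{F(a,\cdot,\cdot)}{F(a',\cdot,\cdot)}^2\le n^{-2}.
\]
Distinct slices are nearly orthogonal, and so they are far apart even if $F$ is known exactly. It also follows that the fourth powers of the normalized singular values of an unfolding sum to at most $2/n$ in expectation. Thus $F$ is asymptotically uncorrelated with every tensor of bounded rank.

Nor can one simply estimate the pair variables. Fix a coordinate $b$ in the second mode, and replace $\theta_e$ by $1-\theta_e$ on all lines inside its slice. This leaves $F$ unchanged.

\section{Algorithm}

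We begin with a heuristic. Suppose that $F(u)$ is a product of signs, one for each line through $u$. Then the product of $F$ over the $2^d$ corners of any box is $1$. We can therefore read off $F(u)$ from a box whose other corners are all observed, and such a box is expected to exist when $n^dp^{2^d-1}\gg1$.

It is cheaper to leave two opposite corners $u,v$ unobserved. The remaining corners reveal $F(u)F(v)$. Join $u$ and $v$ whenever this happens. The resulting graph on the entries has mean degree about
\[
n^dp^{2^d-2}=(pn^{\alpha_d})^{2^d-2}.
\]
Above $p=n^{-\alpha_d}$, paths in this graph can carry information from observed entries to unobserved ones.

For a general tensor $R$ on $[n]^k$, the weighted version of the graph is the symmetric operator
\begin{equation}\label{eq:L}
(\cL G)(u)=\avg_v\ell(u,v)G(v),\qquad \ell(u,v)=\prod_{\emptyset\ne S\subsetneq[k]}R(v_S,u_{-S}).
\end{equation}
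It satisfies
\begin{equation}\label{eq:energy}
\ip R{\cL R}=\bx R^{2^k}.
\end{equation}
So a residual of large box norm has a substantial component in the leading eigenspaces of its own operator. We estimate that component, subtract it, and repeat.

\subsection{Formal Description}

Steps 1--3 take $X\Ind_\Omega$, for a tensor $X$ on $[n]^k$ with $\|X\|_{\max}\le1$, and return a dense tensor $G$. Write $\mathrm{clip}$ for entrywise truncation to $[-1,1]$. If $k=1$ they return the constant $\mathrm{clip}(\avg X\Ind_\Omega/p)$, and we put $\alpha_1=1$. For $k\ge2$ set
\[
\eta=\min\Big\{1,\Big(\frac{\log^{3/2}n}{pn^{\alpha_k}}\Big)^{1/8}\Big\},\quad T=\lceil1/\eta\rceil,\quad t=1+\lceil\log_2n\rceil,\quad s=\lceil\eta^{-2}\log(2t)\rceil .
\]

\medskip\noindent{\bf Step 1: Sample splitting.}
Let $K=T(1+2st(2^k-2))$ and define $q$ by $1-(1-q)^K=p$, so that $q\ge p/K$. Give each position of $\Omega$ an independent Bernoulli$(q)$ subset of $[K]$, conditioned to be nonempty. Let the batch $\Omega_j$ consist of the positions whose subset contains $j$. The batches are then exactly independent Bernoulli$(q)$ subsets of $[n]^k$. To form $X\Ind_{\Omega_j}$ it is enough to label the nonzero observations.

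\medskip\noindent{\bf Step 2: Filtering through the graph of entries.}
Given a current estimate $G$ with $\|G\|_{\max}\le1$, let $R=(X-G)/2$. An unused batch provides a \emph{copy} $\hat R=(X\Ind_{\Omega_j}/q-G)/2$. Form an operator $\hat\cL$ as in \eqref{eq:L}, using a separate copy for each $S$. From $2s$ such operators form
\[
\hat P=I-\prod_{i=1}^s\big(I-\hat\cL_{2i-1}\hat\cL_{2i}\big).
\]
From $t$ such filters and one more copy form $W=\hat P_t\cdots\hat P_1\hat R$. No batch is used twice.

\medskip\noindent{\bf Step 3: Fitting the residual.}
Start from $G_0=0$. Put $G_{i+1}=\mathrm{clip}(G_i+2W)$, where $W$ comes from Step 2 applied to $G_i$. Return $G=G_i$ for a uniformly random $i\in\{0,\dots,T-1\}$.

\medskip\noindent{\bf Step 4: Smoothing.}
Given $G$ and $r\ge1$, return a tensor $H$ that minimizes
\begin{equation}\label{eq:smooth}
\|H\|_2^2+2r\bx{H-G}\qquad\text{over }\|H\|_{\max}\le1,
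\end{equation}
up to an additive error $1/n$. The objective is convex and can be evaluated in $O(n^{2k})$ operations, so this takes polynomial time.

\medskip
Steps 1--4 applied to $X=M$ give our estimator for mean squared error. The entrywise estimator uses them as a subroutine.

\medskip\noindent{\bf Step 5: Estimating one prescribed entry.}
Suppose that the model is indexed by $\{0,1,\dots,n\}^d$ and that the target is $o=(0,\dots,0)$. For $J\subseteq[d]$, \emph{cell $J$} consists of the entries $w$ with $\{i:w_i=0\}=J$.

A \emph{$J$-box} is a product $B=B_1\times\dots\times B_d$ whose sides are of the four kinds
\[
\{a\},\qquad\{0\},\qquad\{0,b\},\qquad\{a,b\}\qquad\qquad(a,b\in[n],\ a\ne b).
\]
We require that sides outside $J$ are of the first kind, and that $S(B)=\{i:|B_i|=1\}$ is nonempty. The \emph{type} of $B$ is the list of the kinds of its sides. The product $\prod_{w\in B}F(w)$ is a function of at most $\mu=3^d$ latent variables. Define
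\[
\tau(B)=\text{the integral of }\prod_{w\in B}F(w)\text{ over those of its variables }\theta_{U,a}\text{ with }U\supseteq S(B).
\]
If $B=\{w\}$, nothing is integrated and $\tau(B)=F(w)$.

Process the sets $J$ in order of increasing size. For each $J$, compute estimates $\hat\tau(B)$ for all $J$-boxes, in increasing order of the number of sides equal to $\{0\}$, by the following rules.
\begin{itemize}
\item[(a)] \emph{No side is $\{0\}$.} Let $S=S(B)$ and $Q=\prod_{i\notin S}B_i$. We treat all boxes $Q\times\{v\}$, $v\in[n]^S$, together. Put
\[
X(v)=\prod_{b\in Q}\tilde F(b,v),
\]
where $\tilde F=M$ on cell $J$, and $\tilde F$ is the estimate $\hat F$ already computed on each cell $I\subsetneq J$. At most one $b\in Q$ gives entries in cell $J$. If there is one, the data provide $X$ zero-filled outside $\{v:(b,v)\in\Omega\}$, and we obtain $G$ by Steps 1--3. If there is none, let $G=X$. Apply Step 4 and set $\hat\tau(Q\times\{v\})=H(v)$.
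\end{itemize}
Otherwise let $i$ be the first mode with $B_i=\{0\}$. Write $B[a]$ and $B[a,b]$ for the boxes in which this side is replaced by $\{a\}$ and by $\{a,b\}$.
\begin{itemize}
\item[(b)] \emph{$S(B)=\{i\}$.} Set $\hat\tau(B)=\hat\tau(B[a])$ for a uniformly random $a\in[n]$.
\item[(c)] \emph{$|S(B)|\ge2$.} Draw disjoint sets $\cA,\cB\subset[n]$ of size $N$ uniformly at random, and set
\[
\hat a=\argmin_{a\in\cA}\ \max_{b\in\cB}\big|\hat\tau(B[0,b])-\hat\tau(B[a,b])\big|,\qquad\hat\tau(B)=\hat\tau(B[\hat a]).
\]
\end{itemize}
Then put $\hat F(w)=\hat\tau(\{w\})$ on cell $J$. The last cell gives $\hat F(o)$. The observation at $o$ is never read. The parameters $r$ and $N$ depend on $J$ and the type, and are specified in the proof of Lemma \ref{lem:entry}.

\medskip\noindent{\bf Step 6: Taking medians.}
Return to the index set $[n]^d$, and let $\nu=\lceil8(d+2)\log n\rceil$. For each target $u$ and mode $i$, choose $\nu$ disjoint blocks of size $n'=\lfloor(n-1)/\nu\rfloor$ in $[n]\setminus\{u_i\}$. For $j\in[\nu]$, run Step 5 on the subtensor formed by the $j$th blocks together with the $u_i$, which play the role of $0$. Output the median of the $\nu$ results.

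\subsection{Difference between the simple and the general setting}

In \cite{ShahYu} one distance is computed for each pair of coordinates and is used for all entries. In rule (c), the neighbor of coordinate $0$ depends on the rest of the box. Two coordinates can agree on a given fiber, because their joint variables with that fiber happen to be close, and disagree on most others. The inner products needed to detect this agreement are themselves mean entries of an exchangeable tensor of lower order. This is why Step 5 is recursive.

\section{Main Result}

Our upper bounds are stated in terms of
\[
\gamma=\frac{\log^2n}{p\,n^{\alpha_d}} .
\]

\subsection{Lipschitz latent functions}

\begin{theorem}\label{thm:max}
Let $f$ be $L$-Lipschitz. There are $c=c(d)>0$ and $C=C(d,L)$ such that Steps 1--6 run in time polynomial in $n$ and, with probability at least $1-n^{-2}$,
\[
\|\hat F-F\|_{\max}\le C(\gamma+\eps)^c .
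\]
\end{theorem}

In particular, $p=n^{-\alpha_d+\kappa}$ gives error $n^{-\Omega(\kappa)}+O(\eps^c)$. The algorithm does not need to know $L$.

\subsection{Measurable latent functions}

\begin{theorem}\label{thm:mse}
Let $f$ be measurable, $\gamma\le1$ and $r=\gamma^{-2^{-d-4}}$. Steps 1--4 applied to $M$ run in polynomial time, and their output satisfies
\begin{equation}\label{eq:mse}
\MSE(\hat F)\le C(d)\big(\E\,\delta_r(F)^2+\eps^2+1/r\big).
\end{equation}
Moreover, $\sup_n\E\,\delta_r(F)^2\to0$ as $r\to\infty$. Hence the estimator is consistent for every $f$ when $\eps=0$ and $\gamma\to0$.
\end{theorem}

\subsection{Computational lower bound}

An estimator has \emph{degree at most $D$} if each of its entries has the form
\[
\hat F(u)=\sum_{A\subseteq\Omega,\ |A|\le D}g_{u,A,\Omega}\big((M(w))_{w\in A}\big)
\]
for arbitrary real functions $g_{u,A,\Omega}$. This includes all polynomials of degree $D$ in the observed values, with coefficients that depend on $\Omega$ in any way.

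\begin{theorem}\label{thm:lower}
There is $c_d>0$ with the following property. Let $D\ge1$, and suppose that either
\[
\text{(i)}\ \ p\,n^{\alpha_d}D^{d-1}\le c_d,\qquad\text{or}\qquad\text{(ii)}\ \ d=3\ \text{ and }\ p^2(n+D)\le c_3 .
\]
Then in the product model every estimator of degree at most $D$ has $\MSE\ge(1-2p)3^{-d}$.
\end{theorem}

The zero estimator has $\MSE=3^{-d}$. By (i), polylogarithmic degree fails within a polylogarithmic factor of the density in Theorem \ref{thm:max}. By (ii), for $d=3$ and $p$ below a small constant times $n^{-1/2}$, the required degree is at least of order $p^{-2}\ge n$. This differs from random XOR, where the cost of refutation grows gradually as the density falls below the threshold \cite{RRS}. The next statement shows that the obstruction is not statistical.

\begin{proposition}\label{prop:info}
If $np\ge1$, an inefficient estimator satisfies \eqref{eq:mse} with $r=(np)^{1/4}$. In the product model, every estimator has $\MSE\ge(1-np)3^{-d}$.
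\end{proposition}

\subsection{Discussion of Assumptions}

Theorem \ref{thm:max} also holds for symmetric tensors, with one latent variable for each nonempty set of fewer than $d$ indices, at all entries with distinct indices. In Step 6, take all $d\nu$ blocks disjoint from one another and from the target. The subtensors then follow the model above, with $n'$ smaller by a constant factor. Since only $M\Ind_\Omega$ is used, this covers a sparse hypergraph with edge probabilities $pF(u)$ for known $p$ and $f\ge0$. It therefore gives entrywise estimation for general Lipschitz hypergraphons.

Our results locate the exponent of the threshold, but not the optimal rate above it. The exponent $c(d)$ from the proof is very small, and for tensors of low rank the methods cited above need fewer samples and converge faster. As usual, Theorem \ref{thm:lower} is evidence of hardness and does not cover all polynomial time algorithms. Step 2 is a polynomial in its inputs, but our full algorithm is not. Noise matters for this interpretation, since exact signs in the product model could be completed by Gaussian elimination.

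\section{Proof}

The upper bounds rest on the next two lemmas. The first is proved in Section \ref{sec:dense} and the second in the Appendix.

\begin{lemma}\label{lem:dense}
Let $k\ge1$, and let $X$ be any fixed tensor on $[n]^k$ with $\|X\|_{\max}\le1$. The output of Steps 1--3 satisfies
\[
\E\bx{X-G}^{2^k}\le C(k)\Big(\frac{\log^{3/2}n}{pn^{\alpha_k}}\Big)^{1/8}.
\]
\end{lemma}

\begin{lemma}\label{lem:smooth}
For every $G$ and every $Y$ with $\|Y\|_{\max}\le1$, the output of Step 4 satisfies
\[
\|H-Y\|_2^2\le8r\bx{Y-G}+4\delta_r(Y)^2+2/n .
\]
\end{lemma}

\subsection{Analyzing Nearest Neighbors within a Fiber}

Rule (c) is controlled by a deterministic statement, also proved in the Appendix.

\begin{lemma}\label{lem:nn}
Let $\phi:[0,1]^{\mu_1}\times[0,1]^{\mu_2}\to[-1,1]$ be $L'$-Lipschitz, with $\mu_1,\mu_2\le\mu$. Fix $z$ and points $\xi_a$ for $a\in\{0\}\cup\cA\cup\cB$. Suppose that $\{\xi_a\}_{a\in\cA}$ and $\{\xi_b\}_{b\in\cB}$ are both $\omega$-nets of $[0,1]^{\mu_1}$. Put
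\[
y_a=\phi(\xi_a,z),\qquad\Gamma_{ab}=\int\phi(\xi_a,\zeta)\phi(\xi_b,\zeta)\,d\zeta .
\]
Let $\hat y_a$ for $a\in\cA$, and $\hat\Gamma_{ab}$ for $a\in\{0\}\cup\cA$ and $b\in\cB$, have errors at most $\Delta\le2$. If $\hat a\in\cA$ minimizes $\max_{b\in\cB}|\hat\Gamma_{0b}-\hat\Gamma_{ab}|$, then
\[
|\hat y_{\hat a}-y_0|\le C(\mu,L')(\omega+\Delta)^{1/(\mu+2)} .
\]
\end{lemma}

\begin{lemma}\label{lem:entry}
In the setting of Step 5, let $f$ be $L$-Lipschitz and suppose that
\[
\beta=\eps+\frac{\log^{3/2}n}{pn^{\alpha_d}}\le1 .
\]
Fix $\vartheta(o)$ at any value, and leave all other variables random. Then $\E|\hat F(o)-F(o)|\le C\beta^c$, where $c=c(d)>0$ and $C=C(d,L)$.
\end{lemma}

\begin{proof}
Call a quantity \emph{small} if it is at most $C\beta^c$ for some $c=c(d)\in(0,1]$ and $C=C(d,L)$. Note that $\beta\ge1/n$. We show, for each $J$ and each type, that $\E|\hat\tau(B)-\tau(B)|$ is small when $B$ is an independent uniformly random $J$-box of that type. We argue by induction in the order of computation. The number of pairs of $J$ and type depends only on $d$, so the constants deteriorate a bounded number of times. The exponents can be computed from $d$ alone. For the type consisting of the single entries of cell $J$, the claim bounds the average error on that cell, and $J=[d]$ gives the lemma.

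Throughout, $\prod_{w\in B}F(w)$ and its partial integrals are bounded by one and are $2^dL$-Lipschitz in the latent variables.

\medskip\noindent\emph{Rule (a).}
Let $\bar X(v)=\tau(Q\times\{v\})$, and let $X^\circ$ be defined like $X$ with $F$ in place of $\hat F$. Expectations include the choice of $Q$. We bound three differences in the box norm of order $k=|S|$.

First, $X$ is determined by $M$, the sampling in the cells $I\subsetneq J$, and earlier coins. It is therefore independent of the sampling in cell $J$. Since $\alpha_k\ge\alpha_d$, Lemma \ref{lem:dense} shows that $\E\bx{G-X}$ is small.

Second, $|X(v)-X^\circ(v)|$ is at most the sum of the errors in at most $2^d$ factors. Averaging over $Q$ and $v$ gives equal weight to all entries of any one cell, by symmetry. So $\E\|X-X^\circ\|_1$ is small by induction, and $\E\bx{X-X^\circ}$ is small by \eqref{eq:l1} and Jensen's inequality.

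Third, condition on $Q$ and on all $\theta_{U,a}$ with $U\not\supseteq S$. Each remaining variable of $X^\circ(v)$ has an index that contains all of $v$. These variables are not part of $\vartheta(o)$, and they are disjoint for different $v$. Hence the $X^\circ(v)$ are conditionally independent, with means within $\eps$ of $\bar X(v)$. By \eqref{eq:noise}, $\E\bx{X^\circ-\bar X}\le\eps+2(k/n)^{2^{-k}}$.

Together these give $\E\bx{G-\bar X}\le C\beta^c$. Choose $r=\beta^{-c/2}$. Now $\bar X(v)$ is a fixed Lipschitz function of at most $\mu$ latent variables, and the index of each one omits some coordinate of $v$. Split $[0,1]$ into $h=\lfloor r^{1/\mu}\rfloor$ equal intervals. The indicator that these variables lie in prescribed intervals is a cylinder product in $v$. Rounding the variables therefore approximates $\bar X$ within $2^dL/h$ by a combination of at most $r$ cylinder products with coefficients in $[-1,1]$. So $\delta_r(\bar X)\le Cr^{-1/\mu}$. By Lemma \ref{lem:smooth}, $\E\|H-\bar X\|_2^2$ is small, and hence so is $\E\|H-\bar X\|_1$.

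\medskip\noindent\emph{Rule (b).}
Every variable with $i\in U$ is integrated out, so $\tau(B)=\tau(B[a])$. The box $B[a]$ is uniform in an earlier type.

\medskip\noindent\emph{Rule (c).}
Put $S'=S(B)\setminus\{i\}$. For $a\in\{0,\dots,n\}$, sort the latent variables of $B[a]$ by their set $U$:
\[
\begin{array}{c|cc}
 & U\not\supseteq S' & U\supseteq S'\\\hline
i\notin U & \text{background} & z\\
i\in U & \xi_a & \text{integrated out in }\tau(B[a])
\end{array}
\]
The first row does not depend on $a$. Given the background, there is thus one $2^dL$-Lipschitz function $\phi$ with $\tau(B[a])=\phi(\xi_a,z)$ for all $a$, including $a=0$.

For $a\ne b$ we have $S(B[a,b])=S'$. So $\tau(B[a,b])$ integrates over $z$ and over the lower right classes of $a$ and of $b$, which are disjoint. By Fubini's theorem,
\[
\tau(B[a,b])=\int\phi(\xi_a,\zeta)\phi(\xi_b,\zeta)\,d\zeta .
\]
Rule (c) is therefore the rule of Lemma \ref{lem:nn}.

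It consults $N^2+2N$ boxes. Each is uniform in an earlier type, independently of the estimates for that type. If those types have expected error at most $C\beta^c$, the largest error satisfies $\E\Delta\le3N^2C\beta^c$. Choose $N=\lceil\beta^{-c/3}\rceil\le n/2$. Then $\E\Delta$ is small.

The vectors $\xi_1,\dots,\xi_n$ are independent and uniform, since none of their components belongs to $\vartheta(o)$. Divide their cube into at most $\sqrt N$ equal subcubes of side $1/\lfloor N^{1/(2\mu)}\rfloor$. The samples indexed by $\cA$ and by $\cB$ both meet every subcube, except with probability at most $2\sqrt Ne^{-\sqrt N}$. Hence the least valid $\omega$ has $\E\omega\le CN^{-1/(2\mu)}$, which is small. Lemma \ref{lem:nn} and Jensen's inequality complete the induction.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:max} and \ref{thm:mse}}

\begin{proof}[Proof of Theorem \ref{thm:max}]
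We may assume that $\gamma+\eps$ is below a constant depending on $d$, since otherwise the output $0$ meets the bound. As $\gamma\ge1/n$, this also makes $n$ large. Because $\alpha_d\le1/2$ and $n'$ is of order $n/\log n$, the value of $\beta$ for a subtensor of side $n'$ is at most $C(d)(\gamma+\eps)\le1$.

Fix $u$ and condition on $\vartheta(u)$. The $\nu$ subtensors share no other latent variable. They share only the entry $u$, which is not read. So the runs are independent. By Lemma \ref{lem:entry} and Markov's inequality, each has error above $C(\gamma+\eps)^c$ with probability at most $1/4$. By Hoeffding's inequality, their median does so with probability at most $e^{-\nu/8}\le n^{-d-2}$. Take a union bound over $u$.

There are polynomially many boxes, and all parameters are polynomially bounded because $\beta\ge1/n$ and $\eta\ge n^{-1/8}$. This gives the running time.
\end{proof}

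\begin{proof}[Proof of Theorem \ref{thm:mse}]
Let $F^*=\E[M\mid\theta]$. Apply Lemma \ref{lem:dense} given $M$, and \eqref{eq:noise} given $\theta$. Since $\gamma\ge1/n$, we get $\E\bx{G-F^*}\le C\gamma^{2^{-d-3}}=Cr^{-2}$. Now use Lemma \ref{lem:smooth} with $Y=F^*$. Together with $\|F^*-F\|_2\le\eps$ and $\delta_r(F^*)\le\delta_r(F)+\eps$, it yields \eqref{eq:mse}.

Let $f_h$ be obtained by averaging $f$ over subcubes of side $1/h$. Its tensor is a combination of $h^{2^d-2}$ cylinder products with coefficients in $[-1,1]$. Thus $\E\,\delta_r(F)^2\le\int(f-f_h)^2$ whenever $r\ge h^{2^d-2}$. The right side does not depend on $n$ and tends to zero as $h\to\infty$.
\end{proof}

\section{Proving the dense estimate is close}\label{sec:dense}

We prove Lemma \ref{lem:dense}. For $k=1$ its left side is at most $\min\{4,1/(pn)\}$, which suffices. So let $k\ge2$, $\alpha=\alpha_k$ and $\rho=qn^\alpha$. Constants in this section depend only on $k$.

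Consider one round, and condition on the earlier rounds. Then $R$ is fixed, with $\|R\|_{\max}\le1$. The copies $\hat R$ are independent and have independent entries, with
\[
\E\hat R(u)=R(u),\qquad\E\hat R(u)^2\le1+\tfrac14(1/q-1)\le1/q .
\]
The eigenvalues of $\cL$ satisfy $\sum_j\lambda_j^2=\avg_{u,v}\ell(u,v)^2\le1$.

\subsection{Variance of one step}

Call a random operator $\hat A$ \emph{$a$-good} if its mean $A$ has operator norm at most one and, for all fixed tensors $G,H$,
\[
\E\|(\hat A-A)G\|_2^2\le a\|G\|_2^2,\qquad\E\ip H{(\hat A-A)G}^2\le a\,n^{-\alpha}\|H\|_2^2\|G\|_2^2 .
\]
The second bound says that very little of the noise falls in any fixed direction.

\begin{lemma}\label{lem:var}
If $\rho\ge1$, then $\hat\cL$ has mean $\cL$ and is $(3^k/\rho)$-good.
\end{lemma}

\begin{proof}
The mean is $\cL$ because the factors come from independent copies. The ratio $(2^j-1)/j$ increases with $j\ge1$, and $\alpha(2^{k-1}-1)=k/2\le k-1$. Hence
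\begin{equation}\label{eq:alpha}
\alpha(2^j-1)\le j\quad(0\le j<k),\qquad\alpha(2^k-2)=k .
\end{equation}
Given $(u,v)$ and $(u',v')$, let $I=\{i:u_i=u'_i\}$ and $J=\{i:v_i=v_i'\}$. The factors indexed by $S$ in the two kernel entries are the same random variable if $[k]\setminus I\subseteq S\subseteq J$, and are independent otherwise. Let $e$ be the number of nonempty proper sets $S$ of this kind. The covariance of the two kernel entries is zero if $e=0$. Otherwise its absolute value is at most $q^{-e}\le n^{\alpha e}/\rho$. We also use
\[
\avg_{v,v'}|G(v)G(v')|\,\Ind\{v_J=v'_J\}\le n^{-|J|}\|G\|_2^2,
\]
which follows from $2|xy|\le x^2+y^2$.

For the variance of $(\hat\cL G)(u)$ we have $I=[k]$. Then $e=2^{|J|}-1$ if $|J|<k$, and $e=2^k-2$ if $|J|=k$. So $\alpha e\le|J|$ by \eqref{eq:alpha}, and each of the $2^k$ sets $J$ contributes at most $\|G\|_2^2/\rho$. This proves the first bound.

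For the variance of $\ip H{\hat\cL G}$, the condition $e\ge1$ forces $I\cup J=[k]$. There are $3^k$ such pairs. With $j=|I\cap J|$ we have $|I|+|J|=k+j$ and $e\le\min\{2^j,2^k-2\}$, so $\alpha e\le j+\alpha$ by \eqref{eq:alpha}. Each pair contributes at most $n^{\alpha-k}\rho^{-1}\|H\|_2^2\|G\|_2^2$. Finally $\alpha-k\le-\alpha$, since $\alpha\le1$.
\end{proof}

\subsection{Concentration of the filter}

The mean of $\hat P$ is $P=I-(I-\cL^2)^s$. Its eigenvalues $\sigma_j=1-(1-\lambda_j^2)^s$ lie in $[0,1]$, and
\begin{equation}\label{eq:hs}
\sum_j\sigma_j^2\le\sum_j\sigma_j\le s\sum_j\lambda_j^2\le s .
\end{equation}
The initial copy $\hat R$ may have variance of order $1/q$, which is polynomially large. The next lemma shows that repeated filtering removes it.

\begin{lemma}\label{lem:filter}
There is $C_1$ such that if $\rho\ge C_1s^2$, then $\E W=P^tR$ and $\E\|W-P^tR\|_2^2\le Cs^2/\rho$.
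\end{lemma}

\begin{proof}
Let $\hat A$ and $\hat A'$ be independent, and $a$-good and $a'$-good respectively. Write
\[
\hat A\hat A'-AA'=(\hat A-A)\hat A'+A(\hat A'-A').
\]
The first term is centered given $\hat A'$, and $\E\|\hat A'G\|_2^2\le(1+a')\|G\|_2^2$. Hence $\hat A\hat A'$ is good with parameter $a(1+a')+a'=(1+a)(1+a')-1$. Also, $I-\hat A$ is $a$-good when $0\preceq A\preceq I$. By Lemma \ref{lem:var}, $\hat P$ is therefore good with parameter $(1+3^k/\rho)^{2s}-1$. For $C_1$ large this is at most
\[
a:=4\cdot3^ks/\rho\le1/2 .
\]

Put $W_0=\hat R$, $W_i=\hat P_iW_{i-1}$ and $E_i=W_i-P^iR$. Then $E_i$ is centered, and
\[
E_i=PE_{i-1}+(\hat P_i-P)W_{i-1},
\]
where the second term is centered given the past. Let $x_i=\E\|E_i\|_2^2$ and $y_i=\E\|PE_i\|_2^2$. We have $\E\|W_{i-1}\|_2^2\le1+x_{i-1}$. The first goodness bound gives
\begin{equation}\label{eq:x}
x_i\le y_{i-1}+a(1+x_{i-1}).
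\end{equation}
Apply the second bound to each vector of an orthonormal eigenbasis of $P$, and use \eqref{eq:hs}. This gives
\begin{equation}\label{eq:y}
y_i\le y_{i-1}+sa\,n^{-\alpha}(1+x_{i-1}).
\end{equation}
Initially $x_0\le1/q\le n^\alpha$. The variance of $\hat R$ in a unit direction is at most $1/(qn^k)\le n^{-\alpha}/\rho$, so $y_0\le sa\,n^{-\alpha}$.

Let $\Sigma=1+\sum_{i=0}^{t-1}(1+x_i)$. By \eqref{eq:y}, $y_i\le sa\,n^{-\alpha}\Sigma$ for all $i\le t$. Summing \eqref{eq:x},
\[
\Sigma\le1+t+n^\alpha+\big(tn^{-\alpha}sa+a\big)\Sigma .
\]
Since $t\le Cn^\alpha$ and $sa\le4\cdot3^k/C_1$, the coefficient of $\Sigma$ on the right is at most $1/2$ for $C_1$ large. Thus $\Sigma\le Cn^\alpha$ and $y_i\le Csa$. Now \eqref{eq:x} gives $x_i\le Csa+ax_{i-1}$, and so $x_t\le2Csa+a^tn^\alpha$. The last term is at most $a$, because $a^{t-1}\le1/n$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:dense}}

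We may assume that $\eta$ is below a small constant, since $\bx{X-G}\le2$ always. Using $q\ge p/K$ and $t\log^3(2t)\le C\log^{3/2}n$,
\[
\frac{s^2}\rho\le\frac{Cs^3tT}{pn^\alpha}\le C\eta^{-7}\,\frac{t\log^3(2t)}{pn^\alpha}\le C\eta .
\]
So Lemma \ref{lem:filter} applies. Write $R_i=(X-G_i)/2$, and let $P$ be the mean filter for $R_i$. Clipping cannot increase the distance to $X$. Given the earlier rounds, therefore,
\[
\E\|R_{i+1}\|_2^2\le\E\|R_i-W\|_2^2\le\|(I-P^t)R_i\|_2^2+C\eta\le\|R_i\|_2^2-\ip{R_i}{P^tR_i}+C\eta .
\]
If $\lambda_j\ge\eta$, then $\sigma_j^t\ge1-te^{-s\eta^2}\ge1/2$. Hence $\lambda_j\le\eta+2\sigma_j^t$ for every $j$, and \eqref{eq:energy} gives
\[
\bx{R_i}^{2^k}\le\eta+2\ip{R_i}{P^tR_i}.
\]
Combine the last two displays, take expectations and sum over $i<T$. The squared norms telescope, leaving
\[
\frac1T\sum_{i=0}^{T-1}\E\bx{R_i}^{2^k}\le C\eta+\frac2T\le C\eta .
\]
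As $X-G=2R_i$ for a uniformly random $i$, the lemma follows. \qed

\section{Proof of Theorem \ref{thm:lower}: counting circuits}

A finite set of entries is a \emph{cycle} if it meets every line in an even number of points. A \emph{circuit} is a minimal nonempty cycle. Every cycle is a disjoint union of circuits. A circuit has at least $d+1$ points, since each line through one of its points contains another.

\subsection{Reduction to circuits}

\begin{lemma}\label{lem:flip}
Fix $u$. Let $\mathcal E$ be the event that $u\notin\Omega$ and no circuit $\cC$ of size at most $D+1$ satisfies $u\in\cC\subseteq\Omega\cup\{u\}$. In the product model, every estimator of degree at most $D$ has $\E(\hat F(u)-F(u))^2\ge3^{-d}\,\bP(\mathcal E)$.
\end{lemma}

\begin{proof}
Condition on an $\Omega$ for which $\mathcal E$ holds, and let $A\subseteq\Omega$ with $|A|\le D$. Represent each entry by the indicator vector over $\mathbb F_2$ of the lines through it. The vector of $u$ is not in the span of the vectors of $A$. Otherwise $A\cup\{u\}$ would contain a cycle through $u$, and hence a circuit through $u$.

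By duality there is a set of lines containing an odd number of the lines through $u$, and an even number of the lines through each $w\in A$. Replace $\theta_e$ by $1-\theta_e$ on this set. The map preserves the law of $\theta$, fixes $F$ on $A$, and negates $F(u)$. So $\E[F(u)\,g((M(w))_{w\in A})\mid\Omega]=0$ for every $g$. Summing over $A$ shows that $\hat F(u)$ is orthogonal to $F(u)$ given $\Omega$. The conditional squared error is thus at least $\E F(u)^2$.
\end{proof}

\subsection{Circuits use few coordinates}

A \emph{vertex} of $\cC$ is a pair $(i,a)$ such that $w_i=a$ for some $w\in\cC$. An \emph{edge} is a pair of vertices that occur in a common point. Let $v$ and $e$ count the vertices and edges. The next lemma is the balanced lower bound theorem in the form we need. Inequality \eqref{eq:edges} is due to Oba \cite{Oba} in this generality, and we include an elementary proof. The passage from edges to points is the classical McMullen--Perles--Walkup induction, as in \cite{GKN,KleeNovik}, preceded by a splitting of vertices.

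\begin{lemma}\label{lem:lbt}
For every order $d\ge2$, each circuit satisfies $v-d\le\alpha_d(|\cC|-2)$.
\end{lemma}

\begin{proof}
For $d=2$ a circuit is a cycle in a bipartite graph, and $v=|\cC|$. Let $d\ge3$. We first prove
\begin{equation}\label{eq:edges}
2e\ge(d-1)(3v-2d).
\end{equation}
Fix three modes, and let $\cT$ be the set of triangles obtained by projecting $\cC$ onto them. For a set $Y$ of triangles, let $\partial Y$ be the set of edges that lie in an odd number of them. We grow a set $X\subseteq\cT$ from a single triangle to all of $\cT$, maintaining $e(X)\ge3v(X)-6$. Call the vertices and edges of $X$ \emph{old}, and all others \emph{new}.

Suppose that $X\ne\cT$. The points of $\cC$ that project outside $X$ form a nonempty proper subset, so some line meets this subset an odd number of times. That line runs along one of the three modes, since on any other line the projection is constant. Fix the remaining coordinates as on this line. The resulting slice $Z\subseteq\cT$ of $\cC$ has $\partial Z=\emptyset$. So $\partial(Z\setminus X)=\partial(Z\cap X)$ is nonempty and consists of old edges.

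Choose a minimal $Y\subseteq\cT\setminus X$ whose boundary is nonempty and consists of old edges. Say that $Y$ has $e'$ new edges and $v'$ new vertices. No nonempty proper subset $Y'\subset Y$ has only old edges in its boundary, for then $Y'$ or $Y\setminus Y'$ would contradict minimality. This has two consequences. The graph of $Y$ is connected. And the indicator vectors of the new edges of its triangles span a space of dimension $|Y|-1$ over $\mathbb F_2$.

Each of these vectors has even degree at every new vertex. These $v'$ linear conditions are independent, because $Y$ contains an old vertex, so each new vertex is joined to an old one by a path of new edges. Hence $|Y|-1\le e'-v'$. On the other hand, each new edge lies in at least two triangles of $Y$, and $\partial Y$ is a nonempty graph with even degrees, so it has at least three edges. Hence $3|Y|\ge2e'+3$. The two inequalities give $e'\ge3v'$, and we may replace $X$ by $X\cup Y$.

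In the end $e(\cT)\ge3v(\cT)-6$. Summing over triples of modes gives $(d-2)e\ge3\binom{d-1}2v-6\binom d3$, which is \eqref{eq:edges}.

Now consider the slice $\{w_{-i}:w\in\cC,\ w_i=a\}$ at a vertex $(i,a)$. It is a cycle of order $d-1$. If it is not a circuit, partition it into two nonempty cycles, and move the points of one part from $a$ to a new index $a'$, enlarging the index set if necessary. The result is a cycle of the same size with one more vertex. It is a circuit, because merging $a'$ with $a$ is injective on its points and sends cycles to cycles. This process stops, since $v\le d|\cC|$. So it suffices to prove the lemma when the slice at every vertex is a circuit.

The slice at a vertex $x$ has $\deg x$ vertices. By induction on $d$ and \eqref{eq:edges},
\begin{align*}
d|\cC|&\ge\sum_x\Big(2+\frac{2^{d-1}-2}{d-1}\big(\deg x-(d-1)\big)\Big)\\
&\ge2v+(2^{d-1}-2)(2v-2d)=2d+(2^d-2)(v-d).\qedhere
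\end{align*}
\end{proof}

\subsection{Completing the proof}

Let $N_m$ be the number of circuits of size $m$ in $[n]^d$ through a given entry. Then
\[
1-\bP(\mathcal E)\le p+\sum_{m=4}^{D+1}N_mp^{m-1}.
\]
By Lemma \ref{lem:flip}, it is enough to bound the sum by $p$.

\medskip\noindent\emph{Case (i).}
There are at most $m^d$ choices for the numbers of vertices in the $d$ modes. By Lemma \ref{lem:lbt}, there are then at most $n^{\alpha_d(m-2)}$ choices for the vertices other than those of $u$. The other points of the circuit can be chosen in at most $\binom{m^d}{m-1}\le(6m^{d-1})^{m-1}$ ways. As $m\le2D$,
\[
N_mp^{m-1}\le p\cdot6m^{2d-1}\big(6\,pn^{\alpha_d}(2D)^{d-1}\big)^{m-2}.
\]
For $c_d$ small enough these terms sum to at most $p$.

\medskip\noindent\emph{Case (ii).}
A circuit is now a set of $m$ triangles on $3n$ vertices that covers each edge an even number of times. Pair up the triangles at each edge. The resulting cubic graph on the triangles is connected, since each of its components is a cycle in our sense. Take a spanning tree, and glue abstract copies of the triangles along the pairs in the tree. This produces a triangulated polygon with $m+2$ corners, each labeled by a vertex.

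Each gluing removes two copies of one edge from the boundary. So the labels around the polygon form a closed walk that uses every edge an even number of times. The walk and the triangulation determine the circuit, and there are at most $4^m$ triangulations.

The number of such walks is $\E\operatorname{tr}\Xi^{m+2}$, where $\Xi$ is a symmetric $3n\times3n$ matrix with zero diagonal and independent random signs above it. By \cite[Corollary 4.4.8]{Vershynin}, $\bP(\|\Xi\|>C(\sqrt n+x))\le4e^{-x^2}$ for all $x>0$. Integrating,
\[
\E\operatorname{tr}\Xi^{m+2}\le3n\,\E\|\Xi\|^{m+2}\le3n\big(C(n+m)\big)^{m/2+1}.
\]
By symmetry, a fraction $m/n^3$ of the circuits of size $m$ contain $u$. Using $(1+m/n)^2\le4^m$, we obtain for $m\ge4$ and an absolute constant $C$ that
\[
N_m\le\big(C\sqrt{n+m}\big)^{m-2}.
\]
Hence $N_mp^{m-1}\le p\,(Cp\sqrt{n+D+1})^{m-2}$. For $c_3$ small enough these terms sum to at most $p$. \qed

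\appendix
\section{Omitted Proofs}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
Write $g=\bx{Y-G}$, $g'=\bx{H-G}$, $\delta=\delta_r(Y)$ and $x=\|H-Y\|_2$. Since $Y$ is feasible in \eqref{eq:smooth}, $\|H\|_2^2-\|Y\|_2^2\le2r(g-g')+1/n$. By \eqref{eq:gcs} and the definition of $\delta$,
\[
\ip Y{Y-H}\le r\bx{Y-H}+\delta x\le r(g+g')+\delta x .
\]
Therefore
\[
x^2=\|H\|_2^2-\|Y\|_2^2+2\ip Y{Y-H}\le4rg+2\delta x+1/n .
\]
Use $2\delta x\le x^2/2+2\delta^2$ and rearrange.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:nn}]
Some $a\in\cA$ has $\xi_a$ within $\omega$ of $\xi_0$, and its score is at most $L'\omega+2\Delta$. Hence $|\Gamma_{0b}-\Gamma_{\hat ab}|\le L'\omega+4\Delta$ for all $b\in\cB$. Let $g=\phi(\xi_0,\cdot)-\phi(\xi_{\hat a},\cdot)$, so that $|g|\le2$. Since the $\xi_b$ form an $\omega$-net,
\[
\Big|\int g(\zeta)\phi(\xi,\zeta)\,d\zeta\Big|\le3L'\omega+4\Delta\qquad\text{for every }\xi .
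\]
Take $\xi=\xi_0$ and $\xi=\xi_{\hat a}$ and subtract, to get $\int g^2\le6L'\omega+8\Delta$.

Let $h=|g(z)|$. As $g$ is $2L'$-Lipschitz, $|g|\ge h/2$ within distance $h/(4L')\le1/2$ of $z$. This part of the cube has volume at least $(h/(4L'))^\mu$. So $h^{\mu+2}\le4(4L')^\mu\int g^2$. Finally $|\hat y_{\hat a}-y_0|\le\Delta+h$ and $\Delta\le2\Delta^{1/(\mu+2)}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:info}]
Let $\|Y\|_{\rm cut}=\max_\Pi|\ip Y\Pi|$, the maximum being over cylinder products. By multilinearity it is attained at one of the at most $2^{dn^{d-1}}$ products with $\pm1$ factors. Put $G=M\Ind_\Omega/p$ and $F^*=\E[M\mid\theta]$. Given $\theta$, the entries of $G-F^*$ are independent and centered, are bounded by $2/p$, and have variance at most $1/p$. Bernstein's inequality and a union bound give $\E\|G-F^*\|_{\rm cut}\le C(np)^{-1/2}=Cr^{-2}$.

The proof of Lemma \ref{lem:smooth} uses only the triangle inequality and \eqref{eq:gcs}, so it applies with $\|\cdot\|_{\rm cut}$ in place of the box norm. The first claim now follows as in the proof of Theorem \ref{thm:mse}.

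For the second claim, fix a line $e$ through $u$. With probability at least $1-np$ it contains no observed entry. On that event $2\theta_e-1$ is centered and independent of the data and the other latent variables. So $F(u)$ has conditional mean zero given the data, and every estimator has conditional squared error at least $3^{-d}$.
\end{proof}

\end{document}
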